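# A SHORT PROOF OF THE $O(n^2m\log(nC))$ BOUND FOR THE CONSTRAINED MAXIMUM FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constrained maximum flow problem asks for a largest source-to-sink flow whose cost stays within a budget. Çalışkan stated that it can be solved in $O(n^2m\log(nC))$ time on a network with $n$ nodes, $m$ arcs, no parallel arcs, and nonnegative integer costs at most $C$. We give a short, self-contained proof of this bound by means of a different algorithm, which adapts Orlin's capacity scaling method. One inequality shows that the budget is easy to restore after each scaling phase. The proof yields the stronger bound of $O(n^2m\log n)$ arithmetic operations and comparisons, for arbitrary nonnegative costs, capacities and budget.

**Keywords:** network flows, maximum flow, budget constraint, capacity scaling, shortest paths

## 1 Introduction

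Adding a budget to the maximum flow problem gives the constrained maximum flow problem. Ahuja and Orlin (1995) solve it by the capacity scaling technique of Edmonds and Karp (1972), using $O(m\log U)$ shortest path computations, where $U$ is the largest capacity. Çalışkan (2009) corrects a special case of that algorithm, and Çalışkan (2008) gives a double scaling algorithm whose bound also depends on $U$. Holzhauser et al. (2016a,b) solve a more general problem by parametric search and by binary search, both of which call a minimum cost flow algorithm repeatedly.

The main theorem of Çalışkan (n.d., Theorem 2) is the bound $O(n^2m\log(nC))$, argued by cost scaling; see also Çalışkan (2012). We prove this theorem in the sense that an optimal flow can be computed within the stated time. We do not analyze the pseudocode of Çalışkan (n.d.), for two reasons. As printed, it never creates an excess node, so it skips all augmentations and returns the zero flow. Moreover, its relabeling bound (Lemma 5 there) assumes that only excess nodes are relabeled, whereas its path search also relabels other nodes. These remarks concern that text only.

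Our proof needs no approximate optimality, admissible networks, or counts of pushes and relabels. Its framework is due to Orlin (1993): the removal of capacities, abundant arcs, jumps in the scale, the charging of work to components, and the shortest path implementation. As in Ahuja et al. (1993, Section 10.7), we avoid contracting arcs; Abdulaziz and Ammer (2026) give a formal analysis of Orlin's method. We prove everything that we take from this framework. What we add is the treatment of the budget through Lemma 2, which extends the optimality criterion of Ahuja and Orlin (1995) to pseudoflows.

## 2 Problem Description

We are given a connected directed network $G=(N,A)$, a source $s$, a sink $t\ne s$, and a budget $D\ge0$. Arcs are ordered pairs of distinct nodes, so $n-1\le m\le n^2$. Arc $(i,j)$ has a cost $c_{ij}\in[0,C]$ and a finite capacity $u_{ij}\ge0$. The problem is

$$\max\ v$$

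subject to

$$\sum_{(j,i)\in A}f_{ji}-\sum_{(i,j)\in A}f_{ij}=\begin{cases}-v&i=s,\\ v&i=t,\\0&\text{otherwise,}\end{cases}$$

$$\sum_{(i,j)\in A}c_{ij}f_{ij}\le D,\qquad 0\le f\le u.$$

Neither the data nor the flow need be integral. Each addition, subtraction, multiplication, division and comparison takes unit time.

## 3 Motivation

The problem arises whenever throughput must be paid for, as when a shipper wants to move as much freight as a fixed sum allows. The obvious methods do not give the desired bound. Capacity scaling needs $\log U$ phases. Binary search on the marginal cost of flow, with cost scaling at each trial value, pays the factor $\log(nC)$ twice.

Orlin's method removes $\log U$ when the flow value is prescribed, but here the value is unknown. We overcome this by arranging that moving a unit between any two nodes is never worth more than moving a unit from $s$ to $t$. Thus, after $k$ augmentations have disturbed the total cost, $O(k)$ augmentations between $s$ and $t$ bring it back to $D$.

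## 4 Preliminaries

We use three textbook facts (Ahuja et al., 1993).

1. A flow that is not maximum has a simple augmenting path.
2. A flow of nonnegative value can be decomposed into simple $s$–$t$ paths and cycles in $O(nm)$ time.
3. With nonnegative lengths, Dijkstra's algorithm finds all distances from one node in $O(n^2+m)$ time, or in $O(m+n\log n)$ time with Fibonacci heaps.

We work in an uncapacitated network $H$ with node set $N\cup A$ and the following arcs:

- for each $a=(i,j)\in A$, an arc $(a,i)$ of cost $0$ and an arc $(a,j)$ of cost $c_{ij}$;
- arcs of cost $0$ from $t$ to every other node, and to $s$ from every other node of $N$;
- a *bypass* arc $(s,t)$ of cost $M=nC+1$.

The network $H$ has $h=n+m$ nodes and at most $3h$ arcs. For every node $p$, there are zero-cost paths from $t$ to $p$ and from $p$ to $s$. Together with the bypass, these make $H$ strongly connected.

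The *supplies* are $b(a)=u_{ij}$ for $a=(i,j)\in A$, and $b(i)=-\sum_{(i,j)\in A}u_{ij}$ for $i\in N$. A *pseudoflow* is any nonnegative vector $x$ on the arcs of $H$. Its cost is written $cx$, and the *imbalance* of node $p$ is

$$e_x(p)=b(p)+\sum_{(q,p)}x_{qp}-\sum_{(p,q)}x_{pq}.$$

The imbalances sum to zero. Nodes other than $s$ and $t$ are *inner*. A *solution* is a pseudoflow with $cx\le D$ and zero imbalance at every inner node. Its *value* is $e_x(t)$.

**Lemma 1.** *A solution of maximum value yields an optimal flow for the constrained maximum flow problem in $O(nm)$ time.*

**Proof:** Form $G^+$ by adding to $G$, as new uncapacitated arcs, the arcs of $H$ with both ends in $N$. A flow $f$ in $G^+$ within the budget gives a solution of the same value and cost: node $a=(i,j)$ ships $f_{ij}$ to $j$ and $u_{ij}-f_{ij}$ to $i$. Every solution that avoids the arcs $(t,a)$, $a\in A$, arises in this way. These arcs can be avoided at no extra cost, by moving flow from $t\to a\to k$ to the arc $(t,k)$, or deleting it if $k=t$. We thus obtain an optimal flow for $G^+$.

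Decompose this flow and discard the cycles. A simple $s$–$t$ path neither enters $s$ nor leaves $t$. What remains is therefore a flow $f$ in $G$, within the budget, together with $w\ge0$ units on the bypass. If $w=0$, then $f$ is optimal for $G$. If $w>0$, then $f$ is even a maximum flow of $G$. Otherwise we could shift some flow from the bypass to an augmenting path, which costs less than $M$, and spend the savings on additional bypass flow. □

Given node potentials $\pi$, the *reduced cost* of an arc is $c^\pi_{pq}=c_{pq}-\pi(p)+\pi(q)$, and the arc is *tight* if $c^\pi_{pq}=0$.

**Definition 1 (Compatibility).** *The pair $(x,\pi)$ is compatible if $x\ge0$, all arcs of $H$ have nonnegative reduced cost, and all arcs with positive flow are tight.*

The next lemma gives both the optimality criterion and the bound on the work needed to restore the budget.

**Lemma 2.** *Let $(x,\pi)$ be compatible and let $\lambda=\pi(s)-\pi(t)$. Then $\lambda\ge0$, and every pseudoflow $y$ satisfies*

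$$cy-cx\ \ge\ \lambda\Big(e_y(t)-e_x(t)-\sum_{p\text{ inner}}|e_y(p)-e_x(p)|\Big).$$

**Proof:** The zero-cost paths from $t$ to $p$ and from $p$ to $s$ give $\pi(t)\le\pi(p)\le\pi(s)$. Expanding $c^\pi y\ge0=c^\pi x$, and using that imbalances sum to zero, we get

$$cy-cx\ \ge\ \sum_p\big(\pi(s)-\pi(p)\big)\big(e_y(p)-e_x(p)\big).$$

The first factor is $0$ at $s$, is $\lambda$ at $t$, and lies in $[0,\lambda]$ elsewhere. □

## 5 The Capacity Scaling Algorithm

From now on, paths are simple and may traverse arcs backward. For a path $P$, let $\chi^P$ be $1$ on its forward arcs, $-1$ on its backward arcs, and $0$ elsewhere. We write $c(P)=c\chi^P$. To *augment* $\delta$ units along $P$ is to add $\delta\chi^P$ to $x$. The *residual network* consists of the arcs of $H$ and the reversals, at negated cost, of the arcs with positive flow.

The algorithm keeps a compatible pair $(x,\pi)$ and a *scale* $\Delta$. Its only subroutine is the usual shortest path augmentation, *send*$(p,q)$:

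> Compute the distances $d$ from $p$ in the residual network, with reduced costs as lengths. Set $\pi:=\pi-d$. Augment $\Delta$ units along a shortest path from $p$ to $q$, and return this path.

By the triangle inequality, the new potentials keep all residual reduced costs nonnegative, and they make the path tight. Hence *send* preserves compatibility provided that no flow becomes negative.

We write $e$ for the current imbalances and $E$ for the maximum of $|e(p)|$ over inner nodes. Let $\Gamma=60h$. An arc is *abundant* in a phase if its flow at the start of the phase is at least $\Gamma\Delta$, and *scarce* otherwise. The abundant arcs, taken without directions, partition the nodes into *components*. In each component we choose a *root*, which is $s$ or $t$ if the component contains either, and is arbitrary otherwise.

**Figure 1: The capacity scaling algorithm**

```
algorithm budget_scaling;
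begin
  P := the bypass;  x := D/M on the bypass and 0 elsewhere;
  π(s) := M;  π(p) := 0 for all p ≠ s;  Δ := E;
  while E > 0 do   {one phase}
    find the abundant arcs, the components and their roots;
    1. augment along P the least nonnegative amount that makes
       the flow on every scarce arc a multiple of Δ;
    2. move the imbalance of each inner node to its root
       along abundant arcs;
    3. while some inner node p has |e(p)| > Δ/2 do
         if e(p) > 0 then send(p,s) else send(s,p);
    4. while cx > D do send(t,s);
    5. while cx ≤ D do P := send(s,t);
    6. take back (cx − D)/c(P) units along P;
    7. if E ≥ Δ/(2Γ) then Δ := Δ/2 else Δ := E;
  end while
  return x;
end
```

Steps 1–3 reduce the inner imbalances without regard to the budget. Steps 4–6 then restore $cx=D$ without changing those imbalances.

## 6 Analysis of the Algorithm

Call an inner node *active* in a phase if $|e(p)|\ge\Delta/\Gamma$ when the phase begins. We first bound the work of a phase in terms of its active nodes, and then count the active nodes over all phases. We maintain three conditions at the start of each phase:

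- **(a)** $(x,\pi)$ is compatible, $cx=D$, and $P$ is an $s$–$t$ path of tight arcs with $c(P)=\pi(s)-\pi(t)>0$;
- **(b)** $\Delta/\Gamma\le E\le\Delta$;
- **(c)** for some real $\theta$, every scarce arc satisfies $x_{pq}\equiv\theta\chi^P_{pq}\pmod\Delta$.

Initially (a) holds because the bypass is the only arc of $H$ leaving $s$. Conditions (b) and (c) hold with $\Delta=E$ and $\theta=D/M$. By (b), every phase has an active node.

**Lemma 3.** *A phase that begins with (a)–(c) and has $\alpha$ active nodes calls* send *$O(\alpha)$ times, augments at most $\Gamma\Delta/2$ units in total, and ends with (a). If another phase follows, it begins with (a)–(c), and all abundant arcs remain abundant.*

**Proof:** *Compatibility.* By (c), the amount in Step 1 exists and is less than $\Delta$. This step leaves the flow on each scarce arc a multiple of $\Delta$ greater than $-\Delta$, hence nonnegative. These flows remain nonnegative multiples of $\Delta$ through Step 5, because Step 2 does not touch them and *send* lowers only positive flows.

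Every augmentation in Steps 1–5 uses tight arcs and moves at most $\Delta$ units. While the total augmented is at most $\Gamma\Delta/2$, each abundant arc carries at least $\Gamma\Delta/2\ge\Delta$, so the next augmentation preserves compatibility. The count below shows, inductively, that this limit is never passed.

*Steps 1–3.* The absolute imbalances of the inactive inner nodes total at most $h\Delta/\Gamma\le\Delta/2$. Hence Step 2 moves at most $(\alpha+\frac12)\Delta$ units. Afterwards, an inner root whose component has $k$ active nodes has absolute imbalance at most $(k+\frac12)\Delta$, so it needs at most $k$ calls in Step 3. Thus Step 3 makes at most $\alpha$ calls, and Steps 1–3 move at most $(2\alpha+\frac32)\Delta\le4\alpha\Delta$ units. The absolute changes they make to the imbalances sum to at most $8\alpha\Delta$.

*Steps 4–6.* Let $(x^0,\pi^0)$ be the pair at the start of the phase, and let $\lambda^0=\pi^0(s)-\pi^0(t)>0$. Let $z$ be the number of calls made so far in Step 5 minus the number made in Step 4. Applying Lemma 2 to $x^0$ and the current $x$, in both orders, gives

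$$\lambda^0(z-8\alpha)\Delta\ \le\ cx-D\ \le\ \big(\pi(s)-\pi(t)\big)(z+8\alpha)\Delta. \tag{1}$$

So Step 4 stops no later than $z=-8\alpha$, and Step 5 no later than $z=8\alpha+1$. Together they make at most $24\alpha+1$ calls.

The last call raises the cost from at most $D$ to more than $D$. Hence $c(P)>0$, and Step 6 undoes some or all of that augmentation and establishes (a). The total augmented in the phase is at most $(28\alpha+2)\Delta\le30h\Delta=\Gamma\Delta/2$.

*The next phase.* Let $\Delta'>0$ be the new scale. Since $E\le\Delta/2$ after Step 3, Step 7 gives (b) and $\Delta'\le\Delta/2$. Every abundant arc still carries at least $\Gamma\Delta/2\ge\Gamma\Delta'$, so it remains abundant.

After Step 6, the scarce arcs satisfy $x_{pq}\equiv\theta\chi^P_{pq}\pmod\Delta$ for some $\theta$, which we may take with $|\theta|\le\Delta/2$. If $\Delta'=\Delta/2$, this implies (c). Otherwise, each arc that is scarce in the next phase has $0\le x_{pq}<\Gamma\Delta'<\Delta/2$. Its congruence is then an equality, and (c) follows again. □

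The remaining count follows the charging argument of Orlin (1993). The budget does not interfere with it, because an $s$–$t$ path carries no net flow out of a set of inner nodes.

**Lemma 4.** *The number of active nodes, summed over all phases, is $O(h\log h)$.*

**Proof:** The first phase has at most $h$ active nodes. Let $p$ be active in a later phase of scale $\Delta'$, and consider the end of the preceding phase, of scale $\Delta$. Since $e(p)\ne0$, node $p$ was the root of a component $K$ in that phase, and $K$ contains neither $s$ nor $t$. We charge this occurrence of $p$ to $K$. All other nodes of $K$ have zero imbalance, so

$$b(K):=\sum_{q\in K}b(q)=e(p)+F,$$

where $F$ is the net flow out of $K$.

The arcs entering or leaving $K$ were scarce, and Step 6 did not change $F$. Hence $F$ is a multiple of $\Delta$. As $|e(p)|\le\Delta/2$, it follows that $|b(K)|\ge|e(p)|\ge\Delta'/\Gamma$. On the other hand, there are at most $3h$ such arcs, and each carries at most $\frac32\Gamma\Delta$ by Lemma 3. Therefore

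$$\Delta'/\Gamma\ \le\ |b(K)|\ \le\ \Gamma^2\Delta. \tag{2}$$

The number $b(K)$ depends only on the set $K$, and the scale at least halves in every phase. So Eq. 2 holds for at most $2+3\log_2\Gamma$ pairs of consecutive scales, and $K$ is charged $O(\log h)$ times. By Lemma 3, components can only merge, so fewer than $2h$ distinct sets ever occur as components. □

We can now combine the lemmas.

**Theorem 1.** *On a connected network without parallel arcs, with nonnegative costs, capacities and budget, the constrained maximum flow problem can be solved in $O(n^2m\log n)$ time, and in $O(m\log n\,(m+n\log n))$ time with Fibonacci heaps. In particular, for integer costs at most $C$, where $C\ge1$, it can be solved in $O(n^2m\log(nC))$ time.*

**Proof:** By Lemmas 3 and 4, the numbers of phases and of calls to *send* are both $O(h\log h)=O(m\log n)$. At termination, $E=0$ and (a) holds, so $x$ is a solution. For any solution $y$, Lemma 2 gives

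$$0\ \ge\ cy-cx\ \ge\ c(P)\big(e_y(t)-e_x(t)\big).$$

Since $c(P)>0$, the value of $x$ is maximum. Lemma 1 converts $x$ into an optimal flow in $G$.

Apart from its calls to *send*, a phase takes $O(m)$ time. In Step 1, the amount is zero if $P$ has no scarce arc. Otherwise it is determined by any one scarce arc of $P$, whose flow is reduced modulo $\Delta$ by at most $\Gamma$ subtractions. Step 2 is done on a spanning forest of the abundant arcs, from the leaves to the roots.

It remains to implement *send*$(p,q)$. In $H$, the nodes of $A$ are pairwise nonadjacent and each meets three arcs. In the residual network, replace each of them other than $p$ by $O(1)$ arcs representing the two-arc paths through it. This leaves at most $n+1$ nodes and $O(m)$ arcs, on which Dijkstra's algorithm takes $O(n^2)$ time, or $O(m+n\log n)$ with Fibonacci heaps. In $O(m)$ further time, we obtain the distances of the removed nodes from their neighbors, update $\pi$, find a path of tight residual arcs from $p$ to $q$, and update $x$, $e$ and $cx$. Multiplying by $O(m\log n)$ gives the stated bounds. □

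## 7 Conclusion

We have proved the $O(n^2m\log(nC))$ bound for the constrained maximum flow problem, and removed its dependence on $C$, using only shortest path computations and elementary flow arguments. By Lemma 2, restoring the budget costs only a constant factor in each scaling phase. The resulting bound matches the one that Orlin (1993) obtained for a single minimum cost flow computation.

## References

M. Abdulaziz and T. Ammer. A formal analysis of capacity scaling algorithms for minimum-cost flows. arXiv:2602.03701, 2026.

R.K. Ahuja and J.B. Orlin. A capacity scaling algorithm for the constrained maximum flow problem. *Networks*, 25:89–98, 1995.

R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, Englewood Cliffs, NJ, 1993.

C. Çalışkan. A new polynomial algorithm for the constrained maximum flow problem. Woodbury School of Business, Utah Valley University, n.d.

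C. Çalışkan. A double scaling algorithm for the constrained maximum flow problem. *Computers and Operations Research*, 35(4):1138–1150, 2008.

C. Çalışkan. On a capacity scaling algorithm for the constrained maximum flow problem. *Networks*, 53(3):229–230, 2009.

C. Çalışkan. A faster polynomial algorithm for the constrained maximum flow problem. *Computers and Operations Research*, 39(11):2634–2641, 2012.

J. Edmonds and R.M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

M. Holzhauser, S.O. Krumke, and C. Thielen. Budget-constrained minimum cost flows. *Journal of Combinatorial Optimization*, 31(4):1720–1745, 2016a.

M. Holzhauser, S.O. Krumke, and C. Thielen. On the complexity and approximability of budget-constrained minimum cost flows. arXiv:1607.02282, 2016b.

J.B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2):338–350, 1993.
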